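\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Phig}{\mathbf\Phi}
\newcommand{\Leb}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\def\Xint#1{\mathchoice{\XXint\displaystyle\textstyle{#1}}%
{\XXint\textstyle\scriptstyle{#1}}{\XXint\scriptstyle\scriptscriptstyle{#1}}%
{\XXint\scriptscriptstyle\scriptscriptstyle{#1}}\!\int}
\def\XXint#1#2#3{{\setbox0=\hbox{$#1{#2#3}{\int}$}\vcenter{\hbox{$#2#3$}}\kern-.5\wd0}}
\def\mint{\Xint-}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title{The optimal integrability of the surface tension\\
for quasiconvex bulk and surface energies}
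\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how far the upper bound on the surface integrand can be relaxed in
the partial regularity theory of two-phase energies with nonnegative, strongly
quasiconvex $C^2$ bulk densities of $p$-growth, $1<p<\infty$. The surface
integrand is lower semicontinuous and bounded away from zero, and $a(x)$ denotes
its supremum over unit normals. In dimension $n\ge3$, minimal deformations are
$C^{1,\gamma}$ for all $\gamma<1$ on an open set of full measure if $a$ belongs
to the Lorentz space $L^{n-1,\frac{n-1}{n}}$. Below every distribution function
that violates this condition we construct an isotropic surface tension, with
values in $[\frac12,\infty]$, and a minimizer that is nowhere $C^1$, although the
bulk densities are convex and their contrast is arbitrarily small. In the plane
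no upper bound is needed. If $a\in L^q$ with $q>n-1\ge2$, the Lebesgue points of
the gradient that lie on the interface form a set of dimension at most
$n-1+\frac{n-2}{q-1}$, and this value is attained.
\end{abstract}

\section{Introduction and statements}

Let $\Omega\subset\R^n$ be open and bounded, $n\ge2$, $N\ge1$ and $1<p<\infty$.
To a map $v\in W^{1,p}_{\rm loc}(\Omega;\R^N)$ and a set $A$ of finite perimeter
we associate the energy
\begin{equation}\label{energy}
\mathcal I(v,A)=\int_\Omega\big(F(Dv)+\one_AG(Dv)\big)\,dx+\Phig(A;\Omega),
\qquad
\Phig(A;O)=\int_{O\cap\partial^*A}\Phi(x,\nu_A)\,d\Hn .
\end{equation}
The densities $F,G$ are of class $C^2$ and satisfy
\begin{equation}\label{A1}\tag{A1}
0\le F(\xi)\le L_1(1+|\xi|^2)^{\frac p2},\qquad
0\le G(\xi)\le L_2(1+|\xi|^2)^{\frac p2}.
\end{equation}
They are strongly quasiconvex, in the sense that for every $M>0$ there is
$\ell(M)>0$ such that
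\begin{equation}\label{A2}\tag{A2}
\int_\Omega\big(f(\xi+D\varphi)-f(\xi)\big)\,dx\ge
\ell(M)\int_\Omega|D\varphi|^2(1+|D\varphi|^2)^{\frac{p-2}2}\,dx
\end{equation}
for $f\in\{F,G\}$, $|\xi|\le M$ and $\varphi\in C^1_c(\Omega;\R^N)$. The function
$\Phi:\overline\Omega\times\R^n\to[0,\infty]$ is an elliptic integrand: it is
lower semicontinuous, and it is convex and positively one-homogeneous in the
second variable. We assume
\begin{equation}\label{A3}\tag{A3}
\Phi(x,\nu)\ge\frac1\Lambda\qquad\text{for }x\in\Omega,\ |\nu|=1,
\end{equation}
and we set
\[
a(x):=\sup_{|\nu|=1}\Phi(x,\nu).
\]

The regularity theory for such energies began with Ambrosio and Buttazzo
\cite{AB} and Lin \cite{Lin}, who treated the scalar Dirichlet energy with the
Euclidean perimeter; see also \cite{DF,FJ}. For quasiconvex densities, partial
regularity of the deformation is due to Carozza, Fonseca and Passarelli di Napoli
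\cite{CFP} for $p=2$. Carozza, Esposito and Lamberti extended it to anisotropic
surface energies, for $p\ge2$ in \cite{CEL1} and for $1<p<2$ in \cite{CEL2}. The
main theorem of \cite{CEL2} gives $C^{1,\beta}$ regularity, for some $\beta>0$,
on an open set of full measure. It allows every $\beta<1/p'$ under the closeness
condition
\begin{equation}\label{H}\tag{H}
L_2<\ell_1+\ell_2,
\end{equation}
where $\ell_1,\ell_2$ are the constants of uniform strict quasiconvexity of $F$
and $G$ (see Remark~\ref{weight}). These results require no continuity of $\Phi$.
Apart from \eqref{A3}, all they ask of the elliptic integrand is that
$a\le\Lambda$.

Here we find exactly how far this last assumption can be weakened in terms of the
distribution function of $a$.

A pair $(u,E)$ is called a local minimizer of $\mathcal I$ if, in every open set
$O\Subset\Omega$, its energy is finite and does not exceed that of any $(v,A)$
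with $v-u\in W^{1,p}_0(O;\R^N)$ and $A\Delta E\Subset O$. The interface
$\partial E$ is the support in $\Omega$ of the perimeter measure of $E$. We write
$\Leb(u)$ for the set of points of $\Omega$ that are Lebesgue points of $Du$ in
the sense of $L^p$.

\begin{Thm}\label{regular}
Assume \eqref{A1}--\eqref{A3}. If $n\ge3$, assume also that
\begin{equation}\label{L}\tag{L}
\int_1^\infty\Big(\frac{|\{x\in\Omega:a(x)>t\}|}{t}\Big)^{\frac1n}dt<\infty .
\end{equation}
Let $(u,E)$ be a local minimizer of $\mathcal I$. Then $|\partial E|=0$, the set
$\Omega_0=\Leb(u)\setminus\partial E$ is open and has full measure, and
$u\in C^{1,\gamma}_{\rm loc}(\Omega_0;\R^N)$ for every $\gamma\in(0,1)$.
\end{Thm}

Our main result is that \eqref{L} cannot be relaxed at all. This is so even for
the model densities
\begin{equation}\label{model}
F(\xi)=F_p(\xi):=(1+|\xi|^2)^{\frac p2},\qquad G=\kappa F_p,\qquad
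\Phi(x,\nu)=a(x)|\nu| ,
\end{equation}
which satisfy \eqref{H} when $\kappa>0$ is small.

\begin{Thm}\label{nowhere}
Let $n\ge3$, $N\ge1$ and $1<p<\infty$. There is $\kappa_0=\kappa_0(n,p)>0$ with
the following property. Let $0<\kappa\le\kappa_0$ and let
$\mu:[1,\infty)\to(0,\infty)$ be nonincreasing, with
\begin{equation}\label{div}
\int_1^\infty\Big(\frac{\mu(t)}t\Big)^{\frac1n}dt=\infty .
\end{equation}
Then there exist a lower semicontinuous $a:\overline B_1\to[\frac12,\infty]$ such
that
\[
|\{a>t\}|\le\mu(t)\qquad\text{for all }t\ge1,
\]
and a local minimizer $(u,E)$ in $B_1$ for the densities \eqref{model}, such that
$\partial E=B_1$ and $u$ is not of class $C^1$ in any nonempty open set.
\end{Thm}

Thus, for $n\ge3$, a bound $|\{a>t\}|\le\mu(t)$ guarantees partial regularity if
and only if the integral in \eqref{div} converges. Condition \eqref{L} says that
$a$ lies in the Lorentz space $L^{n-1,\frac{n-1}n}(\Omega)$. In particular,
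$a\in L^q$ suffices if and only if $q>n-1$, and
\[
a^{n-1}\log^\beta(e+a)\in L^1\quad\text{suffices if and only if}\quad\beta>n-1.
\]
Sufficiency follows from H\"older's inequality. For the converse take
$\mu(t)=t^{1-n}(\log t\,\log\log t)^{-n}$ for large $t$. The threshold is the
same if $a$ is required to be finite everywhere (Remark~\ref{finite}).

Above the threshold the interface is negligible, but its dimension may exceed
$n-1$.

\begin{Thm}\label{dimension}
Let $n\ge3$, $n-1<q<\infty$ and $d_q:=n-1+\frac{n-2}{q-1}$.
\begin{itemize}
\item[(i)] If \eqref{A1}--\eqref{A3} hold and $a\in L^q(\Omega)$, every local
minimizer satisfies $\dim_{\mathcal H}(\partial E\cap\Leb(u))\le d_q$.
\item[(ii)] For all $p>1$, $N\ge1$ and $\kappa>0$ there are a ball $\Omega$, a
lower semicontinuous $a\ge1$ in $L^q(\Omega)$ and a set $E$ such that $(0,E)$ is
a local minimizer for the densities \eqref{model} and
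$\dim_{\mathcal H}\partial E=d_q$.
\end{itemize}
\end{Thm}

Theorem~\ref{dimension} concerns the interface only. We do not estimate the
dimension of $\Omega\setminus\Leb(u)$. For a single phase, with $p\ge2$ and
controlled second derivatives, De Filippis, Kristensen, Mingione and Strong
\cite{DKMS} recently proved that the singular set has dimension less than $n$.

The closest earlier results on unbounded coefficients concern local boundedness
for nonuniformly elliptic equations. Bella and Sch\"affner \cite{BS1,BS2} reached
the optimal Lebesgue exponents by applying the Sobolev inequality on well chosen
spheres. We borrow this idea, and our exponent $n-1$ is the formal limit of their
exponent for the weighted $p$-Laplacian as $p\to1$. Counterexamples concentrated
along a line go back to Franchi, Serapioni and Serra Cassano \cite{FSS}, and
examples with critical Lebesgue exponents are given in \cite{AD,AAKT}. Those
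papers do not deal with interfaces. To our knowledge, condition \eqref{L} and the
dimension $d_q$ are new even for a weighted perimeter with no bulk term.

The proofs are guided by the following computation. A tube of radius $\rho$ and
length $h$ has lateral area of order $h\rho^{n-2}$, and cutting it costs about
$a\rho^{n-1}$. It can therefore survive if $a\ge t=h/\rho$ in its interior, whose
volume is of order $h^nt^{1-n}$. Hence each dyadic level $t$ of $a$ lets a
tapering tube advance by $(t^{n-1}|\{a>t\}|)^{1/n}$, and \eqref{L} states that
these lengths are summable. In Section~3 we turn this into a decay estimate for
the perimeter on a sequence of balls that shrink to a ball of positive radius. We
have no a priori bound on $Du$ there, so the bulk term is controlled by an excess
decay which is stopped at the first scale where the minority phase becomes
visible. In Section~4 we calibrate the tapering tubes, and in Section~5 we prove
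the three theorems.

\section{Preliminaries}

We write $B_r(x)$ for open balls and $(v)_{x,r}$ for the mean of $v$ on $B_r(x)$.
The letter $c$ denotes constants that may change from line to line. We measure
oscillations with the convex function
\[
W(z):=(1+|z|^2)^{\frac p2}-1 .
\]
It is comparable to $|z|^2$ for $|z|\le1$ and to $|z|^p$ for $|z|\ge1$, hence to
the integrand on the right of \eqref{A2}. Moreover
\[
W(z+z')\le c\big(W(z)+W(z')\big),\qquad
W(tz)\le c\,t^{\max\{2,p\}}W(z)\quad\text{for }t\ge1.
\]

\begin{Rem}\label{weight}
The usual uniform strict quasiconvexity, as in \cite{CFM}, has a constant
independent of $\xi$ and the weight $(1+|\xi|^2+|D\varphi|^2)^{(p-2)/2}$. It
implies \eqref{A2}, and $F_p$ satisfies it. In \cite{CEL2} the weight is printed
without $|\xi|^2$. That form would bound $D^2F$ from below in rank-one
directions, uniformly in $\xi$, which is incompatible with \eqref{A1} when $p<2$.
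We therefore read the hypotheses of \cite{CEL2}, and \eqref{H}, with the usual
weight.
\end{Rem}

Let $f\in\{F,F+G\}$. Quasiconvexity and \eqref{A1} give
$|Df(\xi)|\le c(1+|\xi|^{p-1})$, see \cite[Lemma 5.2]{Giu}. Treating small and
large $z$ separately, we find for $|\xi|\le M$ and every $\omega>0$
\begin{align}
|f(\xi+z)-f(\xi)-Df(\xi)z|&\le c_M W(z),\label{T1}\\
|Df(\xi+z)-Df(\xi)-D^2f(\xi)z|&\le\omega|z|+c_{M,\omega}W(z).\label{T2}
\end{align}
We shall use three classical results.
\begin{itemize}
\item[(R1)] (Hole filling, \cite[Lemma 6.1]{Giu}.) Let $\psi\ge0$ be bounded, and
suppose that $\psi(s)\le C(\psi(t)-\psi(s))+C_1(t-s)^{-k}+C_2$ for
$r\le s<t\le2r$. Then $\psi(r)\le c(C,k)(C_1r^{-k}+C_2)$.
\item[(R2)] (\cite{CFM}, \cite[Chapter 10]{Giu}.) A weak solution
$v\in W^{1,1}(B_1;\R^N)$ of a homogeneous system with constant coefficients
satisfying the strong Legendre--Hadamard condition is smooth, and
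$\sup_{B_{1/2}}(|Dv|+|D^2v|)\le c\int_{B_1}|Dv|$. By \eqref{A2} this applies to
$D^2f(\xi)$, uniformly for $|\xi|\le M$.
\item[(R3)] (\cite[Chapter 8]{Giu}, \cite{Mor}.) A scalar $W^{1,p}$ solution of
$\operatorname{div}DF_p(Dv)=0$ in $B_r$ is real analytic, and
$\sup_{B_{r/2}}F_p(Dv)\le c(n,p)\mint_{B_r}F_p(Dv)$.
\end{itemize}

\subsection{Sets of finite perimeter}

Our reference is \cite{Mag}. We denote by $A^{(1)}$ the set of density points of
$A$. Relations between reduced boundaries are understood up to $\Hn$-null sets.
Besides the relative isoperimetric inequality in balls, we need the following
facts.
\begin{itemize}
\item[(P1)] $\partial^*(A\Delta D)=\partial^*A\,\Delta\,\partial^*D$, and
$\nu_A=\pm\nu_D$ on $\partial^*A\cap\partial^*D$. If $D\subset A$, the sign is
$+$.
\item[(P2)] For a.e.\ $r$ the slice $A^{(1)}\cap\partial B_r$ has finite
perimeter $\pi(r)$ in $\partial B_r$, and $\int_0^R\pi(r)\,dr\le P(A,B_R)$.
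Suppose that the slice fills at most half of the sphere. If $n\ge3$, its area is
at most $c(n)\pi(r)^{\frac{n-1}{n-2}}$. If $n=2$ and $\pi(r)<2$, it is negligible.
\item[(P3)] (Meyers and Ziemer \cite{MZ}.) If a Radon measure $m$ on $\R^n$
satisfies $m(B_r(x))\le Kr^{n-1}$ for all balls, then
$m(D^{(1)})\le c(n)KP(D)$ for every bounded set $D$ of finite perimeter.
\end{itemize}

\section{Decay estimates}

In this section \eqref{A1}--\eqref{A3} hold and $(u,E)$ is a local minimizer.
Constants may depend on $n,N,p,F,G$. We set
\[
f:=F+G,\qquad g:=\one_{\Omega\setminus E}\,G(Du),\qquad
U(x,r):=\mint_{B_r(x)}W\big(Du-(Du)_{x,r}\big).
\]
As in \cite{CFP,CEL2}, comparison with $(u+\varphi,E)$ and the sign of $G$ give
\begin{equation}\label{almost}
\int_{B}f(Du)\le\int_Bf(Du+D\varphi)+\int_Bg
\qquad\text{for all balls }B\Subset\Omega,\ \varphi\in W^{1,p}_0(B;\R^N).
\end{equation}
The next two statements follow the method of \cite{Eva,AF,CFM}, as adapted to two
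phases in \cite{CFP,CEL1,CEL2}. We prove them because we need versions that do
not involve the surface term.

\begin{Lem}\label{caccio}
Let $B_{2r}=B_{2r}(x)\Subset\Omega$. For every affine map $l$ with $|Dl|\le M$,
\begin{equation}\label{cacc}
\int_{B_r}W(Du-Dl)\le c_M\int_{B_{2r}}\Big[W\Big(\frac{u-l}r\Big)+g\Big].
\end{equation}
Moreover, there is $\vartheta>0$, independent of the ball, such that
\begin{equation}\label{higher}
\mint_{B_r}g\le c\Big(\frac{|B_r\setminus E|}{r^n}\Big)^{\vartheta}
\mint_{B_{2r}}(1+|Du|^p).
\end{equation}
\end{Lem}

\begin{proof}
Let $r\le s<t\le2r$ and let $\eta$ be a cut-off function between $B_s$ and $B_t$
with $|D\eta|\le2/(t-s)$. Put $w=u-l$ and $\tilde f(z)=f(Dl+z)-f(Dl)-Df(Dl)z$. By
\eqref{A2}, and by \eqref{almost} with $\varphi=-\eta w$,
\[
\frac1{c_M}\int_{B_s}W(Dw)\le
\int_{B_t}\Big[\tilde f(D(\eta w))-\tilde f(Dw)+\tilde f(D((1-\eta)w))\Big]
+\int_{B_t}g .
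\]
The bracket vanishes in $B_s$. By \eqref{T1} it is at most
$c_M[W(Dw)+W(w/(t-s))]$ elsewhere. Now (R1) yields \eqref{cacc}.

Next take $w=u-(u)_{x,2r}$. By \eqref{A2} at $\xi=0$ and by minimality,
\[
\frac1c\int_{B_s}W(Du)\le\int_{B_s}F(Du)+\int_{B_t\setminus B_s}F(D(\eta w)),
\qquad
\int_{B_s}F(Du)\le\int_{B_t}f(D((1-\eta)w)).
\]
With \eqref{A1} and (R1) this gives $\int_{B_r}|Du|^p\le c\int_{B_{2r}}(1+|w/r|^p)$.
The Sobolev--Poincar\'e inequality and Gehring's lemma \cite[Theorem 6.6]{Giu}
provide $\theta>1$ such that
\[
\Big(\mint_{B_r}(1+|Du|^p)^\theta\Big)^{1/\theta}\le c\mint_{B_{2r}}(1+|Du|^p).
\]
H\"older's inequality gives \eqref{higher} with $\vartheta=1-1/\theta$.
\end{proof}

\begin{Prop}\label{decay}
For every $M>0$ there is $c_*>0$ with the following property. For every
$\tau\in(0,\frac14)$ there is $\eps\in(0,1)$ such that, if $B_r(x)\Subset\Omega$,
$0<\lambda\le\eps$ and
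\[
|(Du)_{x,r}|\le M,\qquad U(x,r)\le\lambda^2,\qquad\mint_{B_r(x)}g\le\eps\lambda^2,
\]
then $U(x,\tau r)\le c_*\tau^2\lambda^2$.
\end{Prop}

\begin{proof}
Fix $\tau$. It suffices to consider $x_h,r_h,\lambda_h$ satisfying the hypotheses
with $\eps_h\to0$, and to prove that
$\liminf_h\lambda_h^{-2}U(x_h,\tau r_h)\le c_M\tau^2$.

\medskip\noindent
{\bf Step 1.} {\it Linearization.}
Put $\xi_h=(Du)_{x_h,r_h}$, $W_h(z)=\lambda_h^{-2}W(\lambda_hz)$ and
\[
v_h(y)=\frac{u(x_h+r_hy)-(u)_{x_h,r_h}-r_h\xi_hy}{\lambda_hr_h},\qquad
f_h(z)=\frac{f(\xi_h+\lambda_hz)-f(\xi_h)-\lambda_hDf(\xi_h)z}{\lambda_h^2}.
\]
We have $\mint_{B_1}W_h(Dv_h)\le1$ and $\min\{|z|^2,|z|^p\}\le cW_h(z)$. Along a
subsequence, $\xi_h\to\xi$ and $v_h\rightharpoonup v$ in
$W^{1,\min\{2,p\}}(B_1;\R^N)$. For $\varphi\in C^1_c(B_1;\R^N)$, \eqref{almost}
reads
\[
\int_0^1\!\!\int_{B_1}Df_h(Dv_h+tD\varphi)D\varphi\,dy\,dt\ge-\eps_h|B_1|.
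\]
By \eqref{T2}, $|Df_h(z)-D^2f(\xi_h)z|\le\omega|z|+c_{M,\omega}\lambda_hW_h(z)$.
Letting $h\to\infty$ and then $\omega\to0$, we obtain
$\int_{B_1}D^2f(\xi)(Dv+\frac12D\varphi)D\varphi\ge0$. Replacing $\varphi$ by
$t\varphi$ with $t\to0^\pm$, we see that $v$ solves the linear system with
coefficients $D^2f(\xi)$. By (R2), its first order Taylor polynomial $l$ at $0$
satisfies $|v-l|\le c_M\tau^2$ in $B_{2\tau}$.

\medskip\noindent
{\bf Step 2.} {\it Conclusion.}
For large $h$ we have $|\xi_h+\lambda_hDl|\le M+1$. Jensen's inequality and
\eqref{cacc} give
\[
\frac{U(x_h,\tau r_h)}{\lambda_h^2}\le c\mint_{B_\tau}W_h(Dv_h-Dl)
\le c_M\mint_{B_{2\tau}}W_h\Big(\frac{v_h-l}\tau\Big)+o(1).
\]
Let $v_h^\eta$ be the mollification of $v_h$ at scale $\eta<\tau$. Since $W_h$ is
convex and $W_h(0)=0$,
\[
\int_{B_{2\tau}}W_h\Big(\frac{v_h-v_h^\eta}{\tau}\Big)
\le\frac\eta\tau\int_{B_1}W_h(Dv_h)\le\frac\eta\tau|B_1| .
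\]
As $h\to\infty$, $v_h^\eta\to v^\eta$ uniformly in $B_{2\tau}$ and
$W_h(z)\to\frac p2|z|^2$ locally uniformly. Letting $h\to\infty$ and then
$\eta\to0$, we get the bound
$c_M\tau^{-2}\mint_{B_{2\tau}}|v-l|^2\le c_M\tau^2$.
\end{proof}

\begin{Lem}\label{iteration}
Let $x_0\in\Leb(u)$.
\begin{itemize}
\item[(i)] For every $\sigma>0$ there are $R_1,K_1>0$ with the following
property. If $0<\rho\le R\le R_1$, $y\in B_R(x_0)$ and
$|B_r(y)\setminus E|\le r^{n+\sigma}$ for all $r\in[\rho,R]$, then
\[
\mint_{B_r(y)}(1+|Du|^p)\le K_1\qquad\text{for all }r\in[\rho,R].
\]
\item[(ii)] If $x_0\notin\partial E$ and $0<\gamma<1$, then $u$ is of class
$C^{1,\gamma}$ near $x_0$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Let $\xi$ be the Lebesgue value of $Du$ at $x_0$, let $M=|\xi|+1$ and fix
$0<\gamma<\min\{1,\sigma\vartheta/2\}$. Choose $\tau$ with
$c_*\tau^2\le\tau^{2\gamma}$, let $\eps$ be given by Proposition~\ref{decay}, and
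let $\lambda\le\eps$ be small. Put $r_k=\tau^kR$ and
$\lambda_k=\tau^{k\gamma}\lambda$. As $R\to0$, we have
$\mint_{B_{2R}(y)}W(Du-\xi)\to0$ uniformly for $y\in B_R(x_0)$. So, if $R_1$ is
small, this mean is at most $1$, $U(y,r_0)\le\lambda_0^2$ and
$|(Du)_{y,r_0}-\xi|\le\frac12$.

Suppose that $U(y,r_j)\le\lambda_j^2$ for all $j\le k$. Jensen's inequality gives
\begin{equation}\label{camp}
\mint_{B_{r_j}(y)}|Du-(Du)_{y,r_j}|\le c\lambda_j ,\qquad j\le k .
\end{equation}
Consecutive means thus differ by at most $c\tau^{-n}\lambda_j$. If $\lambda$ was
chosen small in terms of $\tau$ and $\gamma$, then $|(Du)_{y,r_j}|\le M$ for
$j\le k$. Consequently $\mint_{B_r(y)}(1+|Du|^p)\le K_1=K_1(M,\tau)$ for
$r_k\le r\le2R$. If $r_k\ge\rho$, then \eqref{higher} gives
\[
\mint_{B_{r_k}(y)}g\le cK_1r_k^{\sigma\vartheta}\le\eps\lambda_k^2,
\]
provided that $cK_1R_1^{\sigma\vartheta}\le\eps\lambda^2$. By
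Proposition~\ref{decay}, $U(y,r_{k+1})\le\lambda_{k+1}^2$. The induction goes on
until $r_k<\rho$, which proves (i).

(ii) Near $x_0$, \eqref{almost} holds with $0$ in place of $g$, either for
$f=F+G$ or for $f=F$. The proofs of \eqref{cacc} and of Proposition~\ref{decay}
use minimality only through \eqref{almost}. Hence the induction above works for
any $\gamma<1$ and all $k$. The claim follows from \eqref{camp} and Campanato's
criterion.
\end{proof}

We now come to the decay of the perimeter.

\begin{Prop}\label{clear}
Let $x_0\in\Leb(u)$ and $0<\alpha\le1$. Suppose that
$P(E,B_R(x_0))=o(R^{n-1+\alpha})$ as $R\to0$. If $n\ge3$, suppose also that
\begin{equation}\label{tail}
\lim_{R\to0}\ \sum_{j\,:\,2^{j(n-2)}\ge R^{-\alpha}}\delta_j(R)=0,\qquad
\delta_j(R):=\Big(2^{j(n-1)}\frac{|\{a>2^j\}\cap B_R(x_0)|}{R^n}\Big)^{\frac1n}.
\end{equation}
Then $x_0\notin\partial E$.
\end{Prop}

\begin{proof}
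{\bf Step 1.} {\it Rescaling and choice of the parameters.}
We rescale $B_R(x_0)$ to $B_1$, with $R$ small, and write $a_R(y)=a(x_0+Ry)$ and
$g_R(y)=R\,g(x_0+Ry)$. Let $A=A^{(1)}$ be the rescaling of $E$ or of
$\Omega\setminus E$, whichever has less volume in $B_1$. This volume tends to $0$
with $R$. Hence, for small $R$,
\begin{equation}\label{iso}
|A\cap B_r|\le c_nP(A,B_r)^{\frac n{n-1}}\qquad\text{for }\tfrac14\le r\le1 .
\end{equation}
Replacing the phase $A$ by $A\setminus B_r$ and keeping $u$ fixed, we get for
a.e.\ $r<1$
\begin{equation}\label{compare}
\frac1\Lambda P(A,B_r)\le\int_{A\cap\partial B_r}a_R\,d\Hn+\int_{A\cap B_r}g_R .
\end{equation}

Let $\bar n=\max\{n-2,1\}$ and let $J$ be the least integer with
$2^{J\bar n}\ge R^{-\alpha}$. Write $\delta_k=\delta_k(R)$ if $n\ge3$ and
$\delta_k=0$ if $n=2$. Let $\eps\in(0,\frac14)$ and $K\ge1$ be constants,
depending only on $n$ and $\Lambda$, to be fixed in Step 5. For $j\ge J$ put
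\[
w_j=\max\Big\{\zeta\,2^{-\frac{j-J}{2n}},\
K\sup_{k\ge J}2^{-\frac{|j-k|}{2n}}\delta_k\Big\},\qquad
\theta_j=\eps\,w_j^{n-1}2^{-j\bar n}.
\]
We have $\sum_jw_j\le c(n)(\zeta+K\sum_{k\ge J}\delta_k)$. By \eqref{tail} we can
fix $\zeta=\zeta(n)>0$ so that $\sum_jw_j\le\frac1{10}$ for small $R$. Note that
$w_{j+1}\ge w_j/2$ and $\theta_{j+1}\ge4^{-n}\theta_j$. If $n\ge3$, then
\begin{equation}\label{excessa}
\int_{B_1}(a_R-2^j)_+\le\sum_{k\ge j}2^{-k(n-2)}\delta_k^n
\le\frac{w_j^n}{K^n}\sum_{k\ge j}2^{-k(n-2)}2^{\frac{k-j}2}
\le\frac{c(n)}{K^n\eps}\,w_j\theta_j .
\end{equation}
Let $\sigma=\frac{\alpha}{2(\alpha+\bar n)}<\frac12$. Since
$R\ge2^{-j\bar n/\alpha}$ and $w_j\ge\zeta2^{-j}$, we have
$(Rw_j)^\sigma\ge\zeta^\sigma2^{-j/2}$. On the other hand
$\theta_j^{n/(n-1)}\le2^{-j}w_j^n$. As $J\to\infty$ when $R\to0$, it follows that
for small $R$
\begin{equation}\label{room}
c_n\theta_j^{\frac n{n-1}}\le R^\sigma(w_j/2)^{n+\sigma}
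\qquad\text{for all }j\ge J .
\end{equation}

\noindent
{\bf Step 2.} {\it Stopping radii.}
For $y\in B_{1/2}$ define, with $\sup\emptyset=0$,
\[
\varrho(y)=\sup\big\{r\in(0,\tfrac12]:\ |A\cap B_r(y)|\ge R^\sigma r^{n+\sigma}\big\}.
\]
By continuity,
\begin{equation}\label{stop}
R^\sigma\varrho(y)^{n+\sigma}\le|A\cap B_{\varrho(y)}(y)|,
\qquad\text{with equality if }\varrho(y)<\tfrac12 .
\end{equation}
Let $r_J=\frac12$ and $r_{j+1}=r_j-2w_j$, so that $r_j>\frac14$. We claim that
for all $j\ge J$
\begin{equation}\label{claim}
P(A,B_{r_j})\le\theta_j\qquad\text{and}\qquad\varrho\le w_j\ \text{ in }B_{r_j}.
\end{equation}
Since $\theta_j\to0$, this gives $P(A,B_{1/4})=0$ and proves the proposition.

We have $\theta_J\ge\eps\zeta^{n-1}2^{-\bar n}R^\alpha$ and
$P(A,B_1)=o(R^\alpha)$, so $P(A,B_1)\le\theta_J$ for small $R$. Together with
\eqref{iso}, \eqref{room} and \eqref{stop}, this proves \eqref{claim} for $j=J$.

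Assume \eqref{claim} for some $j$, and put $B'=B_{r_j-w_j}$. If $y\in B'$, then
$B_{\varrho(y)}(y)\subset B_{r_j}$. The same three inequalities give
$\varrho(y)\le w_j/2\le w_{j+1}$. It remains to estimate $P(A,B_{r_{j+1}})$.

\medskip\noindent
{\bf Step 3.} {\it The bulk term.}
With $K_1$ as in Lemma~\ref{iteration}(i), we show that
\begin{equation}\label{bulk}
\int_{A\cap B'}g_R\le cK_1R^{\frac12}\theta_j .
\end{equation}
If $A$ corresponds to $E$, the integral vanishes. Suppose that $A$ corresponds to
$\Omega\setminus E$. Every $y\in A\cap B'$ is a density point, so
$0<\varrho(y)\le\frac1{10}$. Vitali's lemma gives disjoint balls
$B_{\varrho_i}(y_i)\subset B_{r_j}$, with $\varrho_i=\varrho(y_i)$, such that the
balls $B_{5\varrho_i}(y_i)$ cover $A\cap B'$. By the definition of $\varrho$,
Lemma~\ref{iteration}(i) applies at $x_0+Ry_i$ on the range of radii
$[R\varrho_i,R/2]$. Therefore
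\[
\int_{B_{5\varrho_i}(y_i)}g_R\le cK_1R\varrho_i^n .
\]
By the equality in \eqref{stop}, $A$ fills less than half of
$B_{\varrho_i}(y_i)$ when $R$ is small. Hence
\[
cP(A,B_{\varrho_i}(y_i))\ge\varrho_i^{n-1}(R\varrho_i)^{\frac{\sigma(n-1)}n}
\ge R^{\frac12}\varrho_i^n .
\]
Summing over $i$ we obtain \eqref{bulk}.

\medskip\noindent
{\bf Step 4.} {\it Choice of a sphere.}
Consider the radii $r\in(r_{j+1},r_j-w_j)$, an interval of length $w_j$. By (P2),
those with $\pi(r)>4\theta_j/w_j$ have measure at most $w_j/4$. Those for which
$A$ fills more than half of $\partial B_r$ have measure at most
$c(n)|A\cap B_{r_j}|$. By \eqref{iso} and \eqref{room}, this is also at most
$w_j/4$ for small $R$. So the remaining radii have measure at least $w_j/2$.

If $n=2$, for almost all of them $\pi(r)\le4\eps<2$, and the first integral in
\eqref{compare} vanishes. If $n\ge3$, for almost all of them
\[
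2^j\Hn(A\cap\partial B_r)\le c(n)2^j(\theta_j/w_j)^{\frac{n-1}{n-2}}
=c(n)\eps^{\frac1{n-2}}\theta_j .
\]
We write $a_R\le2^j+(a_R-2^j)_+$ and average in $r$, using \eqref{excessa}. We
find $r\in(r_{j+1},r_j-w_j)$ for which \eqref{compare} holds and
\[
\int_{A\cap\partial B_r}a_R\,d\Hn\le
c(n)\Big(\eps^{\frac1{n-2}}+\frac1{K^n\eps}\Big)\theta_j .
\]

\noindent
{\bf Step 5.} {\it Conclusion.}
If $n\ge3$, we fix first $\eps$ and then $K$ so that the last expression is at
most $4^{-n}\theta_j/(2\Lambda)$. If $n=2$, any choice will do. For small $R$ the
right-hand side of \eqref{bulk} obeys the same bound. None of the smallness
conditions on $R$ depends on $j$. Now \eqref{compare} gives
$P(A,B_{r_{j+1}})\le4^{-n}\theta_j\le\theta_{j+1}$, and the induction is
complete.
\end{proof}

\section{Thin tubes}

From now on $n\ge3$, unless otherwise stated. We write
$x=(s,y)\in\R\times\R^{n-1}$ and $S=(-3,3)\times\R^{n-1}$. The next lemma
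constructs an arbitrarily thin tube across $S$, together with a weight which
makes it expensive to remove any part of its wall.

\begin{Lem}\label{tube}
Let $\mu$ be as in Theorem~\ref{nowhere}, let $z:[-3,3]\to\R^{n-1}$ be smooth, and
let $K\ge1$, $0<\eps<1$. There exist a continuous piecewise affine
$\rho:[-3,3]\to(0,\eps]$ with $|\rho'|\le1$ and a bounded continuous
$b:\overline S\to[0,\infty)$ with the following properties, where
$\Gamma=\{(s,y)\in\overline S:|y-z(s)|=\rho(s)\}$.
\begin{itemize}
\item[(i)] $b(s,y)\le1$ if $|y-z(s)|\ge\eps$.
\item[(ii)] $|\{b>t\}|\le\eps\mu(t)$ for all $t\ge1$.
\item[(iii)] For every set $D\Subset S$ of finite perimeter,
\[
K\Hn(\partial^*D\cap\Gamma)\le\int_{\partial^*D\setminus\Gamma}b\,d\Hn .
\]
\end{itemize}
\end{Lem}

\begin{proof}
The map $(s,y)\mapsto(s,y+z(s))$ preserves volume and changes $\Hn$ by a factor
bounded above and below in terms of $z$. After enlarging $K$, we may assume that
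$z=0$. We write $r=|y|$, $e_s=(1,0)$ and $e_r=(0,y/r)$.

\medskip\noindent
{\bf Step 1.} {\it Selection of the levels.}
Let $c_0,c_1\ge1$ be the dimensional constants that appear in \eqref{Ybound} and
\eqref{volumes} below. Put
\[
\tilde\mu(t)=\frac\eps{2c_1}\mu(2c_0Kt),\qquad
\delta_j=\min\big\{1,\big(2^{j(n-1)}\tilde\mu(2^j)\big)^{\frac1n}\big\},
\qquad j\ge0.
\]
By \eqref{div}, $\sum_j\delta_j=\infty$. Call $j$ \emph{good} if
$\delta_k\le2^{(k-j)/4}\delta_j$ for all $k\ge j$. For any $j$, the maximum of
$2^{-k/4}\delta_k$ over $k\ge j$ is attained at a good index $k$, and then
$\delta_j\le2^{-(k-j)/4}\delta_k$. Hence the sum over the good indices diverges.

The sum still diverges if we discard the indices with $\delta_j<2^{-j}$, discard
those below a large number $j_0$, and keep only a suitable parity class. Let
$j_1<j_2<\cdots$ be the remaining indices, and put
\[
t_i=2^{j_i},\qquad h_i=\delta_{j_i},\qquad\rho_i=h_i/t_i,\qquad
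\theta_i=h_i\rho_i^{n-2}=t_i\rho_i^{n-1}.
\]
We have $t_{i+1}/t_i\ge4$ and $h_{i+1}/h_i\le(t_{i+1}/t_i)^{1/4}$. Therefore
\begin{equation}\label{levels}
\frac1{t_i}\le h_i\le1,\quad\sum_ih_i=\infty,\quad
\rho_{i+1}\le\frac{\rho_i}2,\quad\theta_{i+1}\le\frac{\theta_i}2,\quad
h_i\rho_i^{n-1}\le\tilde\mu(t_i).
\end{equation}

\noindent
{\bf Step 2.} {\it The profile and its flux.}
Let $s_1=-3$, $s_{i+1}=s_i+h_i$ and $I_i=[s_i,s_{i+1}]$. These intervals cover
$[-3,\infty)$. Let $\rho$ be affine on each $I_i$, with $\rho(s_i)=\rho_i$. Then
$\frac1{2t_i}\le-\rho'\le\frac1{t_i}$ in $I_i$. The function
$\phi(s)=\int_s^\infty\rho^{n-2}$ satisfies
\[
\phi(s_i)\le2\theta_i,\qquad
0\le\phi(s)-\phi(s_{i+1})\le2t_i\rho(s)^{n-1}\quad\text{for }s\in I_i .
\]
Since $\rho_{i+1}$ may be far smaller than $\rho_i$, the flux needed beyond
$s_{i+1}$ will be gathered into a narrow channel before the end of $I_i$. Let
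$m_i=\min\{h_i,h_{i+1}\}$. Let $\phi_i:I_i\to\R$ be the continuous function that
equals $0$ for $s\le s_{i+1}-m_i$, equals $\phi(s_{i+1})$ for
$s\ge s_{i+1}-m_i/2$, and is affine in between. We claim that in $I_i$
\begin{equation}\label{flux}
0\le\phi_i\le2t_{i+1}\rho_{i+1}^{n-1},\qquad
|\phi_i'|\le4t_i\rho_{i+1}^{n-2},\qquad
0\le\phi-\phi_i\le c(n)\,t_i\rho^{n-1}.
\end{equation}
The first bound is immediate. The second follows from
$|\phi_i'|\le4\theta_{i+1}/m_i$ and $h_{i+1}/m_i\le t_i$. The third is clear
where $\phi_i=\phi(s_{i+1})$. Elsewhere $\rho\ge m_i/(4t_i)$. Moreover
$\theta_{i+1}\le m_i^{n-1}t_i^{2-n}$, because $\theta_{i+1}\le\theta_i$ and
$t_{i+1}\ge t_i$. Thus $\phi(s_{i+1})\le c(n)t_i\rho^{n-1}$ there, and
\eqref{flux} is proved.

\medskip\noindent
{\bf Step 3.} {\it A calibration.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,\frac14]$ and
$\chi=1$ on $[\frac12,\infty)$. For $s\in I_i$ define
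\[
\psi(s,r)=\big(\phi(s)-\phi_i(s)\big)\chi\Big(\frac r{\rho(s)}\Big)
+\phi_i(s)\chi\Big(\frac r{\rho_{i+1}}\Big),\qquad
Y=r^{2-n}\big(\partial_r\psi\,e_s-\partial_s\psi\,e_r\big).
\]
At $s=s_{i+1}$ both definitions of $\psi$ give $\phi(s_{i+1})\chi(r/\rho_{i+1})$.
So $\psi$ is locally Lipschitz and vanishes near the axis, and
$\operatorname{div}Y=0$ in the sense of distributions. For $r\ge\rho(s)/2$ we
have $\psi=\phi$, whence
\begin{equation}\label{Yout}
Y=(\rho(s)/r)^{n-2}e_r\qquad\text{for }r>\rho(s)/2 .
\end{equation}
The first term of $\psi$ vanishes for $r<\rho/4$. By \eqref{flux} it contributes
at most $c(n)t_i$ to $|Y|$. The second term vanishes for $r<\rho_{i+1}/4$. Its
$s$-derivative contributes at most $c(n)t_i$. Its $r$-derivative contributes at
most $c(n)t_{i+1}$, and does so only where $r\le\rho_{i+1}$ and
$s\ge s_{i+1}-h_{i+1}$. Setting $Z_i=\{|s-s_i|\le h_i,\ r\le\rho_i\}$, we conclude
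that
\begin{equation}\label{Ybound}
|Y|\le c_0\max_it_i\one_{Z_i}\qquad\text{a.e. in }\{r\le\rho(s)\}.
\end{equation}

\noindent
{\bf Step 4.} {\it The weight.}
Let $\hat Z_i=\{|s-s_i|\le2h_i,\ r\le2\rho_i\}$. Only finitely many of these
cylinders meet $\overline S$, and by \eqref{levels}
\begin{equation}\label{volumes}
\sum_{k\ge i}|\hat Z_k|\le c_1h_i\rho_i^{n-1}\le\frac\eps2\,\mu(2c_0Kt_i).
\end{equation}
Choose continuous functions $\zeta_i$ with
$\one_{Z_i}\le\zeta_i\le\one_{\hat Z_i}$, and define on $\overline S$
\[
b=2K\max\Big\{\min\{1,\rho_1/r\},\ c_0\max_it_i\zeta_i\Big\}.
\]
This function is bounded and continuous, and $b\ge2K|Y|$ a.e. Since
$\rho_1\le2^{-j_0}$, both $\rho\le\eps$ and (i) hold when $j_0$ is large.

Let $t\ge1$. The subset of $\overline S$ where $2K\min\{1,\rho_1/r\}>t$ is empty
if $t\ge2K$. Otherwise its measure is at most
$c(n)(K\rho_1)^{n-1}\le\frac\eps2\mu(2K)\le\frac\eps2\mu(t)$, for $j_0$ large. The
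set where $2c_0K\max_it_i\zeta_i>t$ also has measure at most $\frac\eps2\mu(t)$.
To see this, apply \eqref{volumes} to the first $i$ with $2c_0Kt_i>t$. This
proves (ii).

Finally let $T=\{(s,y)\in S:r<\rho(s)\}$, $D_1=D\cap T$ and $D_2=D\setminus T$. By
\eqref{Yout}, $Y$ is continuous near $\Gamma$, and
$Y\cdot\nu_T=(1+\rho'^2)^{-1/2}\ge\frac12$ a.e.\ on $\Gamma$. By (P1), the normal
of $D_1$ on $\partial^*D_1\cap\Gamma$ is $\nu_T$, and that of $D_2$ on
$\partial^*D_2\cap\Gamma$ is $-\nu_T$. We apply the Gauss--Green formula to
mollifications of $Y$ and pass to the limit, using the continuity of $b$. This
gives
\[
\frac12\Hn(\partial^*D_k\cap\Gamma)\le
\frac1{2K}\int_{\partial^*D_k\setminus\Gamma}b\,d\Hn,\qquad k=1,2 .
\]
Now $\partial^*D\subset\partial^*D_1\cup\partial^*D_2$, and the two sets
$\partial^*D_k\setminus\Gamma$ partition $\partial^*D\setminus\Gamma$. Adding the
two inequalities proves (iii).
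\end{proof}

We also need some information on the bulk problem for the model \eqref{model}.
For a measurable set $A$, let $u_A$ be the unique minimizer of
$\int_{B_2}(1+\kappa\one_A)F_p(Dv)$ among scalar functions
$v\in x_1+W^{1,p}_0(B_2)$.

\begin{Lem}\label{modelbulk}
There is $\kappa_0(n,p)>0$ such that the following hold for $0<\kappa\le\kappa_0$.
\begin{itemize}
\item[(i)] Let $E$ be measurable, let $D\subset B_1$ have finite perimeter and
let $v\in x_1+W^{1,p}_0(B_2)$. Then
\[
\int_{B_2}(1+\kappa\one_{E\Delta D})F_p(Dv)\ge
\int_{B_2}(1+\kappa\one_E)F_p(Du_E)-\tfrac14P(D).
\]
\item[(ii)] Suppose that the topological boundary of $E$ in $B_2$ is a finite
union of disjoint, relatively closed Lipschitz hypersurfaces. For every ball
$Q\subset B_2$ there is $\eta>0$ such that $u_A$ is not constant in $Q$ whenever
$|A\Delta E|\le\eta$.
\end{itemize}
\end{Lem}

\begin{proof}
Put $u=u_E$ and $\mathcal B(\xi,\xi')=F_p(\xi)-F_p(\xi')-DF_p(\xi')(\xi-\xi')\ge0$.
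Young's inequality gives
\begin{equation}\label{breg}
F_p(\xi)\le2\mathcal B(\xi,\xi')+c(p)F_p(\xi').
\end{equation}

(i) Let $B_r\subset B_2$ be any ball, and let $w$ minimize $\int_{B_r}F_p(Dw)$
with the boundary values of $u$. By the Euler--Lagrange equation of $w$ and the
minimality of $u$,
\[
\int_{B_r}\mathcal B(Du,Dw)=\int_{B_r}\big(F_p(Du)-F_p(Dw)\big)
\le\kappa\int_{B_r}F_p(Dw)\le\kappa\int_{B_r}F_p(Du).
\]
By \eqref{breg} and (R3),
$\int_{B_{\tau r}}F_p(Du)\le(2\kappa+c\tau^n)\int_{B_r}F_p(Du)$ for
$\tau\le\frac12$. Choose $\tau$ and $\kappa_0\le\frac12$ with
$2\kappa_0+c\tau^n\le\tau^{n-1}$. Since $\int_{B_2}F_p(Du)\le c(n,p)$, iteration
gives $\int_{B_r(x)}F_p(Du)\le c(n,p)r^{n-1}$ for $x\in B_1$ and $r\le1$. By
(P3), $\int_DF_p(Du)\le c(n,p)P(D)$.

By the Euler--Lagrange equation of $u$ and by \eqref{breg}, the difference of the
two integrals in (i) is at least
\[
\int_{B_2}(1+\kappa\one_E)\mathcal B(Dv,Du)-\kappa\int_DF_p(Dv)
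\ge-c\kappa\int_DF_p(Du)\ge-c(n,p)\kappa P(D).
\]
It remains to decrease $\kappa_0$.

(ii) Let $O$ be the open set of points of $B_2$ near which $u$ is constant, and
let $x\in B_2\cap\overline O$. Choose a connected neighbourhood $V$ of $x$ which
the hypersurfaces divide into at most two components. By (R3), $u$ is analytic in
each of them, so $Du=0$ in a component that meets $O$. Since $DF_p(0)=0$, the
value of the coefficient $1+\kappa\one_E$ on that component does not affect the
equation. Hence $\operatorname{div}DF_p(Du)=0$ in all of $V$, and $V\subset O$ by
analyticity. Thus $O$ is open and closed in $B_2$. It is empty because the
boundary datum is not constant.

If $|A_h\Delta E|\to0$, then $u_{A_h}\rightharpoonup u$ in $W^{1,p}(B_2)$, by
lower semicontinuity and uniqueness of the minimizer. Therefore $u_{A_h}$ is not
constant in $Q$ for large $h$.
\end{proof}

\section{Proof of the main theorems}

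\begin{proof}[Proof of Theorem~\ref{regular}]
Here $n\ge2$. The perimeter measure is singular with respect to Lebesgue measure.
So almost every $x_0\in\Omega$ lies in $\Leb(u)$ and satisfies
$P(E,B_R(x_0))=o(R^n)$.

For $n\ge3$, let $\mathcal M_j$ be the Hardy--Littlewood maximal function of the
indicator of $\{a>2^j\}\cap\Omega$. The weak $(1,1)$ inequality implies
$\int_\Omega\mathcal M_j^{1/n}\le c(n,\Omega)|\{a>2^j\}\cap\Omega|^{1/n}$. By
\eqref{L},
\[
\int_\Omega\sum_{j\ge1}\big(2^{j(n-1)}\mathcal M_j\big)^{\frac1n}
\le c\sum_{j\ge1}\big(2^{j(n-1)}|\{a>2^j\}\cap\Omega|\big)^{\frac1n}<\infty .
\]
The series on the left thus converges at almost every $x_0$. At such a point
\eqref{tail} holds, because $\delta_j(R)^n\le c\,2^{j(n-1)}\mathcal M_j(x_0)$.

In all dimensions, Proposition~\ref{clear} with $\alpha=1$ now gives
$|\partial E|=0$. The other assertions follow from Lemma~\ref{iteration}(ii) and
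the fact that $\partial E$ is relatively closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nowhere}]
It suffices to treat $N=1$. Indeed, for $N>1$ we take $(u,0,\dots,0)$, and
deleting the other components of a competitor does not increase its energy.

\medskip\noindent
{\bf Step 1.} {\it A dense family of tubes.}
Fix a unit vector $e_*\in\R^{n-1}$. Let $(Q_k,e_k)$, $k\ge1$, enumerate the pairs
in which $Q_k\subset B_1$ is a ball with rational centre and radius and
$e_k\in\{0,e_*\}$. By repeated use of Lemma~\ref{tube} we construct data
$z_k,K_k,\eps_k$, functions $\rho_k,b_k$ and pairwise disjoint walls $\Gamma_k$.
We write
\[
T_k=\{|y-z_k(s)|<\rho_k(s)\}\cap S,\qquad
N_k=\{|y-z_k(s)|\le\eps_k\}\cap\overline S,\qquad
E_k=T_1\Delta\cdots\Delta T_k .
\]
We denote by $\eta_k$ the number given by Lemma~\ref{modelbulk}(ii) for $E_k$ and
$Q_k$.

Suppose that the first $k-1$ tubes have been chosen. Pick a point
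$(\bar s_k,\bar y_k)\in Q_k$ that lies on none of their walls. Using cut-off
functions, we find a bounded field $X(s,y)$, Lipschitz in $y$ and piecewise
continuous in $s$, such that
\[
X(s,y)=z_i'(s)+\frac{\rho_i'(s)}{\rho_i(s)}\big(y-z_i(s)\big)
\qquad\text{on }\Gamma_i,\ i<k .
\]
Each $\Gamma_i$ is a union of graphs of solutions of $y'=X(s,y)$. By uniqueness,
the graph of the solution through $(\bar s_k,\bar y_k)$ stays at a positive
distance from these walls for $|s|\le3$. Approximating it uniformly, we obtain a
smooth $z_k$ whose graph avoids the walls, with $z_k(\bar s_k)=\bar y_k$ and
$z_k'=e_k$ near $\bar s_k$.

Put $M_k=1+\sum_{i<k}\sup b_i$ and $K_k=2^{k+3}M_k$. The tube given by
Lemma~\ref{tube} satisfies $\Hn(\Gamma_k)\le c(z_k)\eps_k^{n-2}$. Since $n\ge3$,
we can choose $\eps_k\le2^{-k}$ so small that
\begin{equation}\label{choices}
N_k\cap\Gamma_i=\emptyset\ \text{ and }\ |N_k|\le2^{-k}\eta_i\quad\text{for }i<k,
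\qquad M_k\Hn(\Gamma_k)\le2^{-k},
\end{equation}
and that the cross-sections of $N_k$ with $s$ near $\bar s_k$ lie in $Q_k$.

The sets $E_k$ converge in $L^1$ to a set $E$, and $|E\Delta E_k|\le\eta_k$. By
lower semicontinuity, $P(E\Delta E_k,S)\le\sum_{i>k}\Hn(\Gamma_i)\to0$. Hence
(P1) shows that $\partial^*E$ coincides in $S$ with $\Gamma:=\bigcup_k\Gamma_k$.
Every $Q_k$ contains a piece of $\Gamma_k$ of positive area, so the interface
fills $B_1$. The function $u:=u_E$ is not constant in any $Q_k$.

\medskip\noindent
{\bf Step 2.} {\it The surface tension.}
Define
\[
a=\frac12+\sum_{k\ge1}2^{-k-1}b_k\,
\one_{\overline S\setminus(\Gamma_1\cup\dots\cup\Gamma_k)} .
\]
The terms are nonnegative and lower semicontinuous, so $a$ is lower
semicontinuous. If $a(x)>t\ge1$, then $b_k(x)>t$ for some $k$. Therefore
$|\{a>t\}|\le\sum_k\eps_k\mu(t)\le\mu(t)$. On $\Gamma_k$ we have $a\le M_k$, and
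so $\Phig(E;S)\le1$ by \eqref{choices}.

\medskip\noindent
{\bf Step 3.} {\it Minimality.}
Let $D\Subset B_1$ have finite perimeter. By Lemma~\ref{tube}(iii),
\[
4M_k\Hn(\partial^*D\cap\Gamma_k)\le
\int_{\partial^*D\setminus\Gamma_k}2^{-k-1}b_k\,d\Hn .
\]
We sum over $k$. Outside $\Gamma$ the integrands add up to less than $a$. On
$\Gamma_j$ we have $b_k\le1$ for $k>j$, by \eqref{choices} and
Lemma~\ref{tube}(i). So there they add up to
$\sum_{k\ne j}2^{-k-1}b_k\le M_j$. The contribution of $\Gamma$ is finite and can
be absorbed on the left, which leaves
\[
3\int_{\partial^*D\cap\Gamma}a\,d\Hn\le3\sum_kM_k\Hn(\partial^*D\cap\Gamma_k)
\le\int_{\partial^*D\setminus\Gamma}a\,d\Hn .
\]
By (P1), it follows that
\[
\Phig(E\Delta D;B_1)-\Phig(E;B_1)
=\int_{\partial^*D\setminus\Gamma}a\,d\Hn-\int_{\partial^*D\cap\Gamma}a\,d\Hn
\ge\frac12\int_{\partial^*D}a\,d\Hn\ge\frac14P(D).
\]
Adding the inequality of Lemma~\ref{modelbulk}(i), we see that $(u,E)$ is a local
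minimizer in $B_1$.

\medskip\noindent
{\bf Step 4.} {\it There are no regular points.}
Suppose that $u\in C^1(V)$ for a ball $V\subset B_1$. Then $\Sigma=DF_p(Du)$ is
continuous in $V$, and $\operatorname{div}((1+\kappa\one_E)\Sigma)=0$. Blowing up
this equation at a point of $\partial^*E\cap V$ gives $\Sigma\cdot\nu_E=0$ at that
point. By (P1) and continuity, $\Sigma$ is tangent to every smooth piece of every
$\Gamma_k\cap V$.

Fix $x\in V$, $e\in\{0,e_*\}$ and a unit vector $\omega\in\R^{n-1}$. Consider
indices $k$ with $e_k=e$ for which the balls $Q_k\ni x$ shrink to $x$. Choose $s$
near $\bar s_k$ and different from the corners of $\rho_k$. The two points
$(s,z_k(s)\pm\rho_k(s)\omega)$ lie in $Q_k$, and the vectors
$(-\rho_k'(s)\mp e\cdot\omega,\pm\omega)$ are normal to $\Gamma_k$ there. We
subtract the two tangency conditions and pass to the limit, recalling that
$|\rho_k'|\le1$. The result is
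\[
\Sigma(x)\cdot(-e\cdot\omega,\omega)=0 .
\]
As $e$ and $\omega$ vary, these vectors span $\R^n$. Hence $\Sigma(x)=0$, that
is, $Du(x)=0$. So $u$ is constant in $V$, in contradiction with Step 1.
\end{proof}

\begin{Rem}\label{finite}
A finite lower semicontinuous $a\ge0$ is bounded in some ball, by Baire's
theorem, and Theorem~\ref{regular} applies there. So the value $+\infty$ cannot be
avoided in Theorem~\ref{nowhere}. With a finite $a$, the regular set can still
have arbitrarily small measure.

To see this, modify Step 1 as follows. Skip the index $k$ if $Q_k$ is covered by
the sets $N_i$ already chosen. Otherwise start from a point outside them, let
$z_k$ avoid their lateral boundaries instead of the walls, and take $N_k$ disjoint
from them. At each point at most one $b_k$ exceeds $1$, so $a$ is finite. Steps 2
and 3 are unchanged. If $x\in B_1\setminus\bigcup_kN_k$, no ball containing $x$ is
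skipped, and Step 4 shows that $Du(x)=0$ whenever $u$ is $C^1$ near $x$. On the
other hand, comparison with $x_1$ gives $\int_{B_2}\mathcal B(Du,Dx_1)\le c|E|$,
whence $|\{Du=0\}|\le c|E|$. The set of points near which $u$ is $C^1$ therefore
has measure at most $c(n,p)\sum_k|N_k|$, which is as small as we wish.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{dimension}]
(i) Fix $d\in(d_q,n)$ and put $\alpha=d-n+1$. By the density theorem for Radon
measures, outside a set of $\sigma$-finite $\mathcal H^d$ measure we have
\[
P(E,B_R(x_0))+\int_{B_R(x_0)}a^q=o(R^d)\qquad\text{as }R\to0 .
\]
At such a point $\delta_j(R)^n\le2^{-j(q-n+1)}R^{\alpha-1}$ for small $R$. The
$n$-th power of the sum in \eqref{tail} is then at most
\[
cR^{\alpha\frac{q-n+1}{n-2}+\alpha-1}=cR^{\alpha\frac{q-1}{n-2}-1}.
\]
This tends to $0$ because $d>d_q$. If in addition $x_0\in\Leb(u)$, then
$x_0\notin\partial E$ by Proposition~\ref{clear}. We conclude by letting
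$d\to d_q$.

\medskip
(ii) We replace the tubes by a tree of balls. Let $d=d_q$, let $\beta=\beta(n,q)$
be large and let $\eps>0$ be small. Define $h_k,\rho_k,t_k$ for $k\ge0$ by
\[
2^{nk}h_k^d=(k+1)^{-\beta},\qquad
2^{nk}h_k\rho_k^{n-2}=\eps(k+1)^{-2},\qquad
t_k=\eps2^{-nk}\rho_k^{1-n}=(k+1)^2\frac{h_k}{\rho_k}.
\]
Constants $c$ below do not depend on $k$ or $\eps$. The ratios $h_{k+1}/h_k$ and
$\rho_{k+1}/\rho_k$ are bounded above and away from zero, and $h_{k+1}<h_k/2$.
Moreover
\begin{equation}\label{aspect}
(\rho_k/h_k)^{n-2}=\eps(k+1)^{\beta-2}h_k^{\frac{n-2}{q-1}}\le c\eps .
\end{equation}
We may thus assume that $\rho_k\le h_k/2$. In particular $t_k\ge1$.

\medskip\noindent
{\bf Step 1.} {\it The tree.}
Start from $[0,1]^n$ and replace each cube of generation $k-1$ by its $2^n$ corner
cubes of side $h_k$. Let $\mathcal C$ be the resulting Cantor set, and let $m$ be
the probability measure on $\mathcal C$ that gives mass $2^{-nk}$ to each cube of
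generation $k$. A ball of radius $r\in[h_{k+1},h_k]$ meets at most $c$ such cubes.
Hence
\begin{equation}\label{frostman}
m(B_r(x))\le c(d')\,r^{d'}\qquad\text{for all balls and all }0<d'<d .
\end{equation}

Let $\Omega=B_n(0)$. To each cube of generation $k\ge1$ we associate the segment
from the centre of its parent to its own centre. For $k=0$ we let the segment
start at $(n+2,0,\dots,0)$. On each segment of generation $k$ we mark equally
spaced points, including the endpoints, with spacing between $\rho_k/2$ and
$\rho_k$. Let $\mathcal F_k$ be the family of open balls of radius $\rho_k$
centred at these points, counted separately for each segment.

The predecessor of a ball is the previous ball on its segment. For the first ball
of a segment, it is the last ball on the segment of the parent cube. The only ball
without a predecessor is disjoint from $\Omega$. Any other ball meets its
predecessor in a set whose volume is comparable to that of both.

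Each segment of generation $k$ carries at most $ch_k/\rho_k$ balls, and the family
$\mathcal F_k$ has overlap at most $c$. For $B\in\mathcal F_k$, the sum of the
$(n-1)$-th powers of the radii of $B$ and of all its descendants is at most
\begin{equation}\label{down}
c\sum_{j\ge k}2^{n(j-k)}h_j\rho_j^{n-2}\le c\eps2^{-nk}=ct_k\rho_k^{n-1}.
\end{equation}
In particular, the union $T$ of all the balls satisfies $P(T)+|T|\le c\eps$.

The function $b=\sum_kt_k\sum_{B\in\mathcal F_k}\one_B$ is lower semicontinuous
and vanishes outside the open set $T$. By \eqref{aspect},
\[
t_k^q\,2^{nk}h_k\rho_k^{n-1}=\eps(k+1)^{2q-2}h_k(h_k/\rho_k)^{q-1}
=\eps^{1-\frac{q-1}{n-2}}(k+1)^{2q-2-(\beta-2)\frac{q-1}{n-2}} .
\]
We fix $\beta$ so that the exponent of $k+1$ is less than $-q$. Then $b\in L^q$,
by Minkowski's inequality.

\medskip\noindent
{\bf Step 2.} {\it A chaining inequality.}
Let $D\subset T\cap\Omega$ have finite perimeter. For a ball $B$ of the tree, let
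$\rho_B$ be its radius and $v_B=|D\cap B|/|B|$. The trace and Poincar\'e
inequalities in balls give
\[
P(D\cap B)\le cP(D,B)+c\rho_B^{n-1}v_B,\qquad
v_B\le c\sum_{B'}\rho_{B'}^{1-n}P(D,B'),
\]
where $B'$ runs over $B$ and its ancestors. For the second inequality we compared
the means on consecutive balls, and used that $v_B=0$ for the initial ball.
Summing over $B$ and using \eqref{down}, we get
\begin{equation}\label{chain}
P(D)\le\sum_BP(D\cap B)\le c_2\int_{\partial^*D}b\,d\Hn .
\end{equation}

\noindent
{\bf Step 3.} {\it Conclusion.}
Put $a=1+Cb$, with $C$ large. By the direct method, the functional
$\int_{\partial^*A}a\,d\Hn+\kappa|A|$ has a minimizer $E$ among the sets
$A\subset\R^n$ of finite perimeter with $A\setminus\Omega=T\setminus\Omega$. Since
$F_p\ge F_p(0)=1$, the pair $(0,E)$ is a local minimizer in $\Omega$ for the
densities \eqref{model}. As $a=1$ on $\partial^*T$, comparison with $T$ gives
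$P(E)\le c(1+\kappa)\eps$.

Let $D=T\setminus E$. We have $\partial^*D\cap T=\partial^*E\cap T$, and $a=1$
outside $T$. By (P1), \eqref{chain} and the inequality $|D|\le cP(D)$, replacing
$E$ by $E\cup T$ increases the energy by at most
\[
P(D)-C\int_{\partial^*D}b\,d\Hn+\kappa|D|\le(1+c\kappa-C/c_2)P(D).
\]
For $C$ large this forces $|D|=0$. Every neighbourhood of a point of $\mathcal C$
therefore meets $E$ in a set of positive measure, and so
$\mathcal C\setminus E^{(1)}\subset\partial E$.

Since $d>n-1$, (P3) and \eqref{frostman} give $m(E^{(1)})\le cP(E)\le\frac12$ for
small $\eps$. Hence $m(\partial E)\ge\frac12$, and \eqref{frostman} implies
$\dim_{\mathcal H}\partial E\ge d_q$. The opposite inequality follows from (i),
because $\Leb(0)=\Omega$.
\end{proof}

\end{document}
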